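\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Gl}{\mathsf{G}}
\newcommand{\Ce}{\mathsf{C}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{\textbf{Spectral Clustering Over Distributed Data\\ With Optimal Communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Points in $\mathbb{R}^d$ are stored at several sites, and we want the labels that normalized cuts with a Gaussian kernel would assign to the pooled data. Yan, Wang, Wang, Wu and Wang bounded the additional clustering error by $O(k^{-2/d})$ when each site sends $k$ codewords. We show that codewords which preserve moments reduce the error on bounded data to $\exp(-ck^{1/d})$ in one round of communication, and to $\exp(-ck^{1/d}\log k)$ in two. For data with Gaussian tails, whose degrees need not be bounded below, the rates are $\exp(-ck^{1/(2d)})$ and $\exp(-ck^{1/d})$. Under eigengap and margin conditions, and in every fixed dimension, all four results use an optimal number of bits up to a constant factor, even among randomized protocols. In particular, reproducing all $N$ labels under Gaussian tails takes $\Theta(\log^{2d+1}N)$ bits per site in one round and $\Theta(\log^{d+1}N)$ bits in two or more.
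\end{abstract}

\section{Introduction}
\label{section:introduction}
Spectral clustering \cite{ShiMalik} labels data by an eigenvector of a normalized matrix of pairwise similarities. When the data belong to several sites, most entries of this matrix involve two different sites, and every normalizing degree involves all of them. Pooling the data would solve the problem, but is often too expensive.

Yan et al.\ \cite{Yan2019}, building on \cite{YHJ}, let each site send the centroids of a local $K$-means clustering. A coordinator clusters these codewords, and each point inherits the label of its centroid. With $k$ codewords per site, their main result \cite[Theorem 3]{Yan2019} bounds the additional error by
\begin{equation}
\label{eq:old}
C\max_s\|f_s\|_{d/(d+2)}\,k^{-2/d}+O(k^{-4/d}),
\end{equation}
where $f_s$ is the density at site $s$. The proof needs an eigengap, a lower bound on all degrees, and conditions that turn eigenvector error into label error. According to \eqref{eq:old}, error $\epsilon$ costs about $\epsilon^{-d/2}$ codewords. This leads us to ask, {\it how much communication does the problem really require?}

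The exponent in \eqref{eq:old} comes from moving every point to a nearby codeword. The eigenvector, however, depends on the data only through integrals of analytic functions, and a few well chosen weighted points reproduce such integrals very accurately. The obstacle is the normalization. The integrands contain the reciprocal of the global degree function, which no site knows and which has complex poles. A site can prepare for every possible position of the poles, or it can spend a round learning the degrees. We determine the cost of both options.

Our contributions are summarized in Table~\ref{tbl:results}. First, we replace \eqref{eq:old} by bounds that decay faster than every power of $k$ (Theorem~\ref{thm:main}). They hold for every sample size and every allocation of the data to the sites. Second, we remove the lower bound on the degrees, which fails for large samples from a Gaussian mixture (Corollary~\ref{cor:gm}). Third, we prove matching lower bounds (Theorem~\ref{thm:lower}). They show that a second round saves an unbounded factor and that further rounds do not. The dimension is fixed throughout, and the constants depend on it.

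\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\hline
\textbf{Data}&\textbf{Rounds}&$\ell(k)$&\textbf{Optimal bits per site}\\\hline
Bounded&$1$&$k^{1/d}$&$\Theta(L^{d+1})$\\
Bounded&$\geq2$&$k^{1/d}\log k$&$\Theta(L^{d+1}/(\log L)^d)$\\\hline
Gaussian tails&$1$&$k^{1/(2d)}$&$\Theta(L^{2d+1})$\\
Gaussian tails&$\geq2$&$k^{1/d}$&$\Theta(L^{d+1})$\\\hline
\end{tabular}
\caption{\it With $k$ codewords per message the error is at most $Ce^{-c\ell(k)}$. The last column is the communication needed for error $\epsilon$, where $L=\log(1/\epsilon)$.}
\label{tbl:results}
\end{table}

Section~\ref{section:method} presents the algorithm and Section~\ref{section:related} discusses earlier work. Section~\ref{section:theory} proves the error bounds and Section~\ref{section:lower} the lower bounds. Section~\ref{section:conclusion} concludes.

\section{A moment preserving framework for distributed data}
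\label{section:method}
The points $X_1,\dots,X_N\in\mathbb{R}^d$ are divided arbitrarily among $S$ sites, which know $N$. In a {\it round}, every site sends one message to a coordinator and receives one reply. At the end each site labels its own points. We keep the architecture of \cite{Yan2019}, and change how codewords are chosen and how labels are returned.

\subsection{Spectral clustering}
Rescale the data so that the kernel is $K(x,y)=e^{-|x-y|^2/2}$. Put $a_{ij}=K(X_i,X_j)$ and $d_i=\sum_{j=1}^Na_{ij}$. Let $1=\lambda_1\geq\lambda_2\geq\dots\geq0$ be the eigenvalues of $(a_{ij}/\sqrt{d_id_j})$, and let $v$ be a unit eigenvector for $\lambda_2$. The non-distributed label of $X_i$ is the sign of $v_i$. The {\it mis-clustering rate} $\rho$ is the fraction of points that receive a different label, minimized over the two ways of naming the clusters. It bounds the loss in accuracy against any ground truth.

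Fix $a,\gamma,\kappa\in(0,1]$ and $M\geq1$, known to all sites. We use these conditions.
\begin{itemize}
\item[$\BB_1$] (Gaussian tails) $\sum_i e^{a|X_i|^2}/d_i\leq M$.
\item[$\BB_1'$] (Bounded data) $|X_i|\leq M$ for all $i$.
\item[$\BB_2$] (Eigengap) $\min(1-\lambda_2,\lambda_2-\lambda_3)\geq\gamma$.
\item[$\BB_3$] (Margin) $F_v(t):=N^{-1}\#\{i:\sqrt N|v_i|\leq t\}\leq Mt^\kappa$ for all $t>0$.
\end{itemize}
Condition $\BB_1'$ implies $\BB_1$ with a larger $M$. The hypothesis $d_i/N\geq\delta_0$ of \cite{Yan2019} leads to the bounded case. Indeed, a sample from their mixture model has $N^{-1}\sum_ie^{a|X_i|^2}\leq C$ for small $a$, so $d_i/N\leq e^{-|X_i|^2/8}+Ce^{-a|X_i|^2/4}$. Condition $\BB_3$ takes the place of their assumptions $\mathbb{A}_{1-3}$, and serves only to pass from eigenvectors to labels. Positive constants $c,C$ may change from line to line and depend only on $d,a,\gamma,\kappa,M$.

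\subsection{Moment preserving local transformations}
We regard a list of weighted codewords as a measure $\omega$. Its total variation is $\|\omega\|$, and $K\omega(x)=\int K(x,y)\,d\omega(y)$. By Carath\'eodory's theorem, a finitely supported positive measure can be replaced by a positive measure on at most $n^d$ of its atoms with the same moments of degree less than $n$. We call this a {\it reduction of order $n$}. For fixed $n$ it takes time linear in the number of atoms \cite{LL,HOL}. A signed measure is reduced by treating its two parts separately.

Let $\tau>0$ be a small accuracy parameter. Put $R=M$ under $\BB_1'$, and $R^2=a^{-1}\log(M/\tau^3)$ under $\BB_1$. We define two transformations of measures on the ball $\mathcal{B}_R=\{|x|\leq R\}$.
\begin{itemize}
\item The {\it global} transformation $\Gl$ is a reduction of order $n$, where $n$ is the least positive integer with $(e^2R/\sqrt n)^n\leq\tau^4$.
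\item The {\it cellwise} transformation $\Ce$ tiles space by cubes of diameter $1/(6R)$, and applies a reduction of order $\lceil4\log_2(1/\tau)\rceil$ in each cube.
\end{itemize}
Both end by rounding all coordinates and weights toward zero, to multiples of $\tau^5/(Sk)$. Here $k$ is an upper bound on the number of codewords in a message. Neither transformation increases $\|\omega\|$ or moves an atom out of $\mathcal{B}_R$.

\subsection{Algorithmic description}
Let $\mu_s$ put mass $1/N$ on each point of site $s$ that lies in $\mathcal{B}_R$. In Algorithm~\ref{alg:main}, exactly one of the first two steps is carried out.

\begin{algorithm}[h]
\caption{~~Spectral clustering with moment preserving codewords}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\it One-round version.} Site $s$ sends $\Ce\mu_s$. The coordinator forms $\nu=\sum_s\Ce\mu_s$, $q=\tau+K\nu$ and $\omega=\nu/q$.
\STATE {\it Two-round version.} Site $s$ sends $\Gl\mu_s$ and receives $\nu=\Gl(\sum_s\Gl\mu_s)$. It puts $q=\tau+K\nu$ and sends $\Gl(\mu_s/q)$. The coordinator forms $\omega=\sum_s\Gl(\mu_s/q)$.
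\STATE Write $\omega=\sum_jw_j\delta_{Y_j}$. Compute the second largest eigenvalue $\hat\lambda$ of the matrix $(\sqrt{w_jw_l}\,K(Y_j,Y_l))$ and a unit eigenvector $u$.
\STATE Put $\xi=\hat\lambda^{-1/2}\sum_j\sqrt{w_j}\,u_j\delta_{Y_j}$ and send $\Gl\xi$ to every site.
\STATE Label every point $X_i$ by the sign of $\tilde g(X_i)$, where $\tilde g=K(\Gl\xi)$.
\end{algorithmic}
\end{algorithm}

The one-round version is normalized cuts on the weighted codewords, with regularized degrees as in \cite{QR}, followed by a Nystr\"om extension as in \cite{FBCM}.

\section{Related work}
\label{section:related}
The closest results are \eqref{eq:old} and its non-distributed predecessor \cite{YHJ}. Random codewords give eigenvector error of order $k^{-1/2}$ when the degrees are bounded below \cite{LBB,RBD}. Jiang et al.\ \cite{JKLZ} and Jourdan et al.\ \cite{JSMS} use coresets, of size polynomial in the inverse accuracy, that preserve the kernel $K$-means and normalized cut objectives. Balcan et al.\ \cite{BLSWX} study distributed kernel PCA, which has no degree normalization. Chen et al.\ \cite{CSWZ} give nearly tight communication bounds for a different model, in which the edges of an arbitrary graph are distributed.

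Exponential accuracy for {\it linear} functionals of a measure is well known, and our transformations come from that literature. Carath\'eodory reduction is used for positively weighted quadrature by Litterer and Lyons \cite{LL} and by Hayakawa, Oberhauser and Lyons \cite{HOL}. Moment matching is also standard in the approximation of Gaussian mixtures \cite{GV}. On the line, Ma, Wu and Yang \cite{MWY} show by global and local moment matching, with matching lower bounds, that the number of atoms needed is of order $L/\log L$ for bounded mixing measures and $L$ for sub-Gaussian ones. The two rates for bounded data in Table~\ref{tbl:results} have the same form as the entropies of analytic and of entire functions \cite{KT}. These results do not address an unknown normalization, or protocols that only have to output labels.

Our interactive lower bound uses a mixed second derivative, an idea that goes back to Abelson \cite{Abelson} for protocols with smooth real messages. It ends with the discrepancy bound for the inner product \cite{CG}. Gopalan et al.\ \cite{GMRSW} study the related task of estimating a bilinear form in two parties' distributions. We know of no earlier tight bound, or separation between rounds, for spectral clustering of distributed points.

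\section{Analysis of the algorithm}
\label{section:theory}
There are two difficulties. The original matrix and the codeword matrix act on different spaces, and the degrees can be very small. For the first, we follow \cite{RBD} and realize both matrices as operators on one function space. For the second, we show that regularizing the degrees costs only a power of $\tau$.

Let $\HH$ be the reproducing kernel Hilbert space of $K$, and $K_x=K(x,\cdot)$. Its elements have the form $f(x)=\mathbb{E}[\hat f(Z)e^{iZ\cdot x}]$, where $Z\sim\mathcal{N}(0,I)$ and $\|f\|^2=\mathbb{E}|\hat f(Z)|^2$. By Cauchy--Schwarz, any $f$ with $\|f\|\leq1$ is $1$-Lipschitz on $\mathbb{R}^d$ and extends to an entire function with
\begin{equation}
\label{eq:growth}
|f(x+iy)|\leq e^{|y|^2}.
\end{equation}
Define
\[
\Sigma[\omega]=\int K_x\otimes K_x\,d\omega(x),\qquad T_\mu=\Sigma[\mu/K\mu].
\]
For real $\omega$ we have $\|\Sigma[\omega]\|=\sup_{\|f\|\leq1}|\int f^2d\omega|\leq\|\omega\|$. Note that $T_\mu$ does not change when $\mu$ is multiplied by a constant.

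In this section $\mu$ is the empirical distribution of all the data. With $\Phi f=(f(X_i)/\sqrt{d_i})_i$ we have $T_\mu=\Phi^*\Phi$ and $\Phi\Phi^*=(a_{ij}/\sqrt{d_id_j})$. Hence $\|\Phi\|=1$ and $v=\Phi g/\sqrt{\lambda_2}$, where $g$ is a second unit eigenfunction of $T_\mu$. In the same way, $K\xi$ is a second unit eigenfunction of $\Sigma[\omega]$. The algorithm outputs the signs of the vector $\tilde v=\Phi\tilde g/\sqrt{\lambda_2}$.

\subsection{Quadrature errors}
\begin{lemma}
\label{lem:quad}
Let $\sigma$ be a finitely supported signed measure on $\mathcal{B}_R$, and let $\|f\|\leq1$. Then
\[
\Big|\int F\,d(\sigma-\sigma')\Big|\leq C\tau^4(\|\sigma\|+1/S)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\sigma'=\Gl\sigma$, and $F=f$ or $F=f^2$;
\item[(ii)] $\sigma'=\Ce\sigma$, and $F=f$ or $F=\tau f^2/(\tau+K\nu)$, where $\nu$ is any positive measure on $\mathcal{B}_R$ of mass at most one.
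\end{itemize}
\end{lemma}
\begin{proof}
On $\mathbb{R}^d$ each $F$ is bounded by $1$ and is $(C/\tau)$-Lipschitz, so rounding contributes at most the stated error. It remains to approximate $F$ within $C\tau^4$ by polynomials that the reduction integrates exactly. Suppose $F$ is holomorphic and bounded by $A$ on a complex ball of radius $r$. By Cauchy's estimate on lines through the center, its Taylor polynomial of degree less than $n$ has error at most $2At^n$ within distance $tr$ of the center, for $t\leq1/2$.

For (i), take center $0$ and $r=\sqrt n$. By \eqref{eq:growth}, the error on $\mathcal{B}_R$ is at most $2(e^2R/\sqrt n)^n\leq2\tau^4$.

For (ii), take as center an atom in the given cube, and let $r=1/(3R)$. If $x+iy$ lies in this ball and $z\in\mathcal{B}_R$, then
\[
K(x+iy,z)=e^{|y|^2/2}K(x,z)\,e^{-iy\cdot(x-z)},\qquad |y\cdot(x-z)|\leq r(2R+r)<1.
\]
Thus $\operatorname{Re}(\tau+K\nu)\geq\tau$ on the ball, and $F$ is holomorphic there with $|F|\leq2$. The cube lies within $r/2$ of the center, so the error on it is at most $4\tau^4$.
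\end{proof}

\subsection{Perturbation analysis}
\begin{theorem}
\label{thm:operator}
Under $\BB_1$ or $\BB_1'$, both versions of Algorithm~\ref{alg:main} satisfy $\|\Sigma[\omega]-T_\mu\|\leq C\tau^a$.
\end{theorem}
\begin{proof}
Let $D=K\mu$ and $\mu'=\sum_s\mu_s$. Either condition gives $\int e^{a|x|^2}D^{-1}d\mu\leq C$. Since $D\leq1$, at least half of $\mu$ lies in a ball of constant radius, and therefore $D(x)\geq ce^{-|x|^2}$. Consequently
\[
\Big\|\frac\mu D-\frac\mu{\tau+D}\Big\|=\int\frac{\tau}{\tau+D}\,\frac{d\mu}D\leq\int\Big(\frac\tau D\Big)^a\frac{d\mu}D\leq C\tau^a.
\]
The choice of $R$ gives $\|\mu-\mu'\|\leq\tau^3$. Lemma~\ref{lem:quad} with $f=K_x$, summed over the messages, then gives $\sup_x|K\nu(x)-D(x)|\leq C\tau^3$. Both $q$ and $\tau+D$ are at least $\tau$, so
\[
\|\mu/(\tau+D)-\mu'/q\|\leq C\tau.
\]
Finally, $\|\Sigma[\mu'/q]-\Sigma[\omega]\|\leq C\tau^3$. For one round this follows from Lemma~\ref{lem:quad}(ii), which holds for all $\nu$ simultaneously. For two rounds it follows from Lemma~\ref{lem:quad}(i), since $\sum_s\|\mu_s/q\|\leq1/\tau$. Adding the three estimates proves the theorem.
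\end{proof}

We can now state the improvement of \eqref{eq:old}.

\begin{theorem}
\label{thm:main}
Assume $\BB_2$ and one of $\BB_1$, $\BB_1'$. Let $\ell(k)$ be as in Table~\ref{tbl:results}. For every $k\geq C$ there is a choice of $\tau$ for which each message of Algorithm~\ref{alg:main} has at most $k$ codewords, of $O(\ell(k)+\log S)$ bits each, and, for a suitable sign of $g$,
\[
\max(\|\tilde g-g\|,\|\tilde v-v\|)\leq\varepsilon_k:=Ce^{-c\ell(k)},\qquad
\rho\leq F_v(\sqrt{\varepsilon_k})+\varepsilon_k.
\]
If $\BB_3$ also holds, then $\rho\leq Ce^{-c\ell(k)}$, and $\rho=0$ once $\ell(k)\geq C\log N$.
\end{theorem}
\begin{proof}
Put $t=\log(1/\tau)$. The output of $\Ce$ has $O(R^{2d}t^d)$ atoms, which is $O(t^d)$ under $\BB_1'$ and $O(t^{2d})$ under $\BB_1$. The order of $\Gl$ is $O(t/\log t)$ under $\BB_1'$ and $O(t)$ under $\BB_1$. In all four cases we may therefore take $t=c\ell(k)$.

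By Theorem~\ref{thm:operator} and Weyl's inequality, $\hat\lambda\geq\gamma/2$. The Davis--Kahan theorem \cite{YWS} gives
\[
\|K\xi-g\|\leq2^{3/2}\gamma^{-1}\|\Sigma[\omega]-T_\mu\|\leq C\tau^a.
\]
Also $\|\xi\|\leq(\|\omega\|/\hat\lambda)^{1/2}\leq C\tau^{-1/2}$, so Lemma~\ref{lem:quad}(i) gives $\|\tilde g-K\xi\|\leq C\tau^3$. Since $\|\tilde v-v\|\leq\gamma^{-1/2}\|\tilde g-g\|$, the first inequality follows. All transmitted numbers are at most $C/\tau$ in size, which gives the bit count.

A mislabeled point has $|\tilde v_i-v_i|\geq|v_i|$. Hence at most $N\varepsilon_k$ mislabeled points have $Nv_i^2>\varepsilon_k$, which is the second inequality. The last two claims follow from $\BB_3$ and the fact that $N\rho$ is an integer.
\end{proof}

For the model of \cite{Yan2019}, an eigengap of the population is the only condition we need. The proof is in the Appendix.

\begin{corollary}
\label{cor:gm}
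Let the data be i.i.d.\ from a finite mixture $p$ of nondegenerate Gaussians, and suppose the second and third eigenvalues of $T_p$ differ. With probability tending to one as $N\to\infty$, conditions $\BB_1$ and $\BB_2$ hold with constants depending only on $p$, so Theorem~\ref{thm:main} applies. Even without $\BB_3$, for each fixed large $k$ we have $\rho\leq C\exp(-c\sqrt{\ell(k)})$ with probability tending to one, where $c,C$ depend on $p$.
\end{corollary}

\section{Communication lower bounds}
\label{section:lower}
We now allow arbitrary messages, unlimited computation and shared randomness. The {\it cost} of a protocol is the largest number of bits exchanged by any site. A data set is {\it admissible} if it satisfies $\BB_2$, $\BB_3$ and whichever of $\BB_1$, $\BB_1'$ is under consideration. A protocol is {\it $\epsilon$-accurate} if $\mathbb{E}\rho\leq\epsilon$ for every admissible data set of size $N$ and every allocation to the sites.

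\begin{theorem}
\label{thm:lower}
Fix $d\geq1$, $S\geq2$, $a,\kappa\in(0,1]$, $0<\gamma\leq1/5$ and $M\geq M_0(d)$. For all small $\epsilon$ and all $N\geq1/\epsilon$, the least cost of an $\epsilon$-accurate protocol has the order given in Table~\ref{tbl:results}. The order is the same for two rounds as for unrestricted interaction.
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:main} with $\ell(k)\asymp L$. The statement on exact recovery in the abstract follows from Theorem~\ref{thm:main} and the case $\epsilon=1/N$. For the lower bounds, call site 1 Alice, and let Bob simulate the coordinator and all other sites. His data are placed at site 2. We fix an $\epsilon$-accurate protocol of cost $B$, and stop it after $B$ bits on inadmissible inputs.

We use large constants $C_0,\Lambda,R_0$, chosen in this order and depending only on $d$. Put $\zeta=\epsilon^{1/24}$. In this section $R=R_0$ in the bounded case and $R^2=c_0L$ in the case of Gaussian tails. Let
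\[
Q=[R,2R]^d,\qquad Q'=[\Lambda R,(\Lambda+1)R]^d.
\]
The symbol $\EE$ stands for a factor $e^{CR^2}$, with $C$ depending only on $d$. The small constant $c_0$ is chosen last. Each of the finitely many factors $\EE$ is then below any prescribed negative power of $\zeta$, and in particular $\EE\leq\zeta^{-1/8}$.

\subsection{The position of the cut}
Our instances are perturbations of $\mu_0=\frac12(\delta_{e_1}+\delta_{-e_1})$, where $e_1$ is the first coordinate vector. The operator $T_0=T_{\mu_0}$ has rank two. Its nonzero eigenvalues are $1$ and $\lambda_0=\tanh1$, with eigenfunctions
\[
D_0=K\mu_0=e^{-(|x|^2+1)/2}\cosh x_1,\qquad g_0=e^{-(|x|^2+1)/2}\sinh x_1.
\]
Complexify $\HH$ and extend its inner product bilinearly. The eigenvalue $\lambda_0$ is simple, and so is the zero of $t\mapsto g_0(te_1)$ at $0$. By the implicit function theorem, on a fixed ball $\mathcal{U}$ of complex symmetric operators around $T_0$, the equations
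\begin{equation}
\label{eq:implicit}
\begin{gathered}
Tg=\lambda g,\qquad\langle g-g_0,g_0\rangle=0,\qquad g(\theta e_1)=0,\\
(\lambda-T)h=-K_{\theta e_1}/\partial_1g(\theta e_1),\qquad\langle h,g\rangle=0
\end{gathered}
\end{equation}
define bounded, Lipschitz, holomorphic functions $\lambda,g,\theta,h$ of $T$. The equation for $h$ is solvable because $\langle K_{\theta e_1},g\rangle=0$. We shrink $\mathcal{U}$ so that $|\theta|\leq1/8$, and so that every real $T\in\mathcal{U}$ has both eigengaps at least $1/5$ and $\partial_1g(te_1)\geq c$ for $|t|\leq1$. Thus $\theta$ is where the cut crosses the segment $[-e_1,e_1]$. We write $\theta(\mu)$ for $\theta(T_\mu)$.

At $T_0$, substitution shows that $h_0=(e^2D_0-e^{1/2}K_0)/\lambda_0$. Put
\[
\phi=\frac{g_0}{D_0}=\tanh x_1,\qquad\chi=\frac{h_0}{D_0}=\frac{e^2-e\sech x_1}{\lambda_0},\qquad\chi_\infty=\frac{e^2}{\lambda_0}.
\]
Differentiating \eqref{eq:implicit} gives $\dot\theta=\langle(\lambda-T)h,\dot g\rangle=\langle h,\dot Tg\rangle$. So the derivative of $\theta(\mu)$ in the direction $\delta_x$ is
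\begin{equation}
\label{eq:psi}
\psi(x)=\frac{h(x)g(x)}{D(x)}-\int K(x,y)\frac{h(y)g(y)}{D(y)^2}\,d\mu(y),\qquad D=K\mu.
\end{equation}

Consider $\mu_{z,w}=\mu_0+w\delta_z$ with $z\in Q$, $w\in\mathbb{C}$ and $|w|<w_0:=e^{-C_0R^2}$. Its operator is holomorphic in $w$ and lies within $|w|e^{C'R^2}$ of $T_0$, where $C'$ does not depend on $C_0$ or $\Lambda$. Let $\psi_{z,w}$ be the function \eqref{eq:psi} for this measure. Writing $K^\pm=K(x,\pm e_1)$, equations \eqref{eq:implicit} and \eqref{eq:psi} give
\begin{equation}
\label{eq:expand}
\begin{aligned}
D(x)&=D_0(x)+wK(x,z),\\
g(x)&=g_+K^++g_-K^-+wg_*K(x,z),\\
h(x)&=h_+K^++h_-K^-+h_\circ K(x,\theta e_1)+wh_*K(x,z),\\
\psi_{z,w}(x)&=h(x)g(x)/D(x)-c_+K^+-c_-K^--w\lambda^2g_*h_*K(x,z).
\end{aligned}
\end{equation}
Here $2g_\pm$ and $g_*$ are the values of $g/(\lambda D)$ at $\pm e_1$ and $z$, and likewise for $h$. Also $2c_\pm=(hg/D^2)(\pm e_1)$ and $h_\circ=-1/(\lambda\,\partial_1g(\theta e_1))$. These coefficients are independent of $x$ and holomorphic in $w$. After enlarging $C'$, they lie within $|w|e^{C'R^2}$ of their values at $w=0$, where
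\begin{equation}
\label{eq:values}
g_\pm=\pm\tfrac12,\qquad h_\pm=\tfrac12\chi_\infty,\qquad g_*=\phi(z)/\lambda_0,\qquad h_*=\chi(z)/\lambda_0.
\end{equation}

For $0\leq w<w_0$ we have $D\geq1/\EE$ on $Q\cup Q'\cup[-e_1,e_1]$. Hence $\sigma\mapsto T_{\mu_{z,w}+\sigma}$ maps the complex measures on this set with $\|\sigma\|<1/\EE$ holomorphically into $\mathcal{U}$. By Cauchy's estimates,
\begin{equation}
\label{eq:smooth}
\text{for $\|\sigma\|\leq3\zeta^2$, the first three derivatives of $\theta$ and $g$ in $\sigma$ are at most $\EE$.}
\end{equation}

The next lemma lets Bob locate the cut by adding probe points. Let $\mu=\mu_{z,w}+\sigma$, where $0\leq w<w_0$ and $\sigma\geq0$ has mass at most $2\zeta^2$ on $L^{O(1)}$ points of $Q\cup Q'$. Alice holds part of $\sigma$, and her share of the total mass is a fixed number known to both players. Bob holds the rest of $\mu$. They represent $\mu/\|\mu\|$ by $N$ points. Each rounds multiplicities down and uses copies of $e_1$ to reach a prescribed number of points. Given a finite set $P\subset[-\frac12,\frac12]$, Bob then moves $\lceil\zeta^{12}N\rceil$ of his copies of $e_1$ to each probe $te_1$, $t\in P$.

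\begin{lemma}
\label{lem:probe}
Suppose $P$ is $\zeta^5$-separated and at distance at least $\zeta^5/6$ from $\theta(\mu)$. Then the resulting data set is admissible. Except with probability $2\zeta^{12}$, one run of the protocol tells Bob the sign of $t-\theta(\mu)$ for all $t\in P$.
\end{lemma}
\begin{proof}
Up to scaling, the empirical measure $\hat\mu$ is within $C\zeta^7$ of $\mu$. So $T_{\hat\mu}\in\mathcal{U}$, which gives $\BB_2$, and $|\theta(\hat\mu)-\theta(\mu)|\leq\zeta^5/12$ by \eqref{eq:smooth}. In the bounded case $\BB_1'$ is clear. In the sum in $\BB_1$, the segment contributes $O(1)$, the atom $z$ contributes at most $1$ if $C_0$ is large, and $\sigma$ contributes at most $\zeta^2\EE\leq1$.

We have $\sqrt N|v_i|\geq c|g(X_i)|$, so for $\BB_3$ it suffices to show $\hat\mu(|g|\leq t)\leq Ct$. This holds for the points on the segment, because $|g(se_1)|\geq c|s-\theta(\hat\mu)|$, while the probes are $\zeta^5$-separated, have mass at most $\zeta^5$ each, and stay $\zeta^5/12$ away from the cut. On $Q\cup Q'$, \eqref{eq:expand} and \eqref{eq:values} give $g\geq K^+/4$ for $\mu_{z,w}$. By \eqref{eq:smooth}, $g\geq K^+/8$ there for $\hat\mu$. This exceeds $2\zeta^2\geq\|\sigma\|$, and on $Q$ it exceeds $w_0$. So these points contribute at most $2t$.

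By Markov's inequality, $\rho<\zeta^{12}/2$ except with probability $2\zeta^{12}$. In that case the majority labels among Bob's copies of $e_1$ and of each probe are correct, up to a common swap. A probe $te_1$ has the label of $e_1$ exactly when $t>\theta(\mu)$.
\end{proof}

\subsection{Any number of rounds}
The second derivative of $\theta$ at $\mu_0$ in the directions $\delta_x,\delta_z$ is $H(x,z)=\partial_w\psi_{z,w}(x)|_{w=0}$. Differentiating \eqref{eq:expand} gives, for $x,z\in Q$,
\begin{equation}
\label{eq:hessian}
\begin{gathered}
H(x,z)=K(x,z)m(x,z)+\sum_{j=1}^8A_j(x)\tilde A_j(z),\qquad|A_j|,|\tilde A_j|\leq\EE,\\
m(x,z)=\frac{\chi(x)\phi(z)+\phi(x)\chi(z)}{\lambda_0}-\phi(x)\chi(x)-\phi(z)\chi(z).
\end{gathered}
\end{equation}
The term $Km$ comes from the explicit factors $w$ in \eqref{eq:expand}. The eight products come from the derivatives of $g_\pm,h_\pm,h_\circ,\theta,c_\pm$. We show that $Km$ contains a large identity matrix.

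\begin{lemma}
\label{lem:identity}
For every large integer $n\geq R^2$ there are $J\asymp n^d$ and complex measures $\alpha_j,\beta_j$, $1\leq j\leq J$, on $O(n^d)$ points of $Q$, such that
\[
\|\alpha_j\|,\|\beta_j\|\leq(C\sqrt n/R)^{Cn},\qquad\iint Km\,d\alpha_j\,d\beta_l=\mathbb{I}\{j=l\}.
\]
\end{lemma}
\begin{proof}
As $\operatorname{Re}x_1,\operatorname{Re}z_1\to\infty$, the function $m(x,z)$ tends to $2\chi_\infty(1/\lambda_0-1)>0$, uniformly in the imaginary parts. Let $z_1,\dots,z_J$ be the points of the lattice $C_1(\mathbb{Z}+i\mathbb{Z})^d$ that have norm at most $\sqrt n$ and whose first coordinate has real part at least $C_1$. Put
\[
\Gamma_{jl}=e^{z_j\cdot\bar z_l-|z_j|^2/2-|z_l|^2/2}\,m(z_j,\bar z_l).
\]
The exponential has modulus $e^{-|z_j-z_l|^2/2}$. For a large constant $C_1$, diagonal dominance in rows and columns therefore gives $\|\Gamma^{-1}\|\leq C$.

Next we replace evaluation at complex points by measures on $Q$. Let $n_1=C_2n$, with $C_2$ a large integer. Consider Lagrange interpolation at the nodes $R+jR/n_1$, $0\leq j<n_1$. At a complex point of modulus at most $\sqrt n$, its weights have total modulus at most
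\[
\sum_{j<n_1}\frac{(3\sqrt n\,n_1/R)^{n_1-1}}{j!\,(n_1-1-j)!}\leq(6e\sqrt n/R)^{n_1}.
\]
For $|z|\leq\sqrt n$, let $I_z$ be the product of these rules over the $d$ coordinates. It integrates a monomial $x^{\mathbf p}$ to $z^{\mathbf p}$ when $|\mathbf p|<n_1$. Working coordinate by coordinate, we also get $|\int x^{\mathbf p}dI_z|\leq(C\sqrt n)^{|\mathbf p|}$ for every $\mathbf p$.

The function $G(x,y)=e^{x\cdot y}\cosh^2x_1\cosh^2y_1\,m(x,y)$ is entire. It is bounded by $e^{Cn_1}$ on the polydisc of radius $\sqrt{n_1}$, with $C$ independent of $C_2$. Cauchy's estimates for its Taylor coefficients give, for $|z|,|z'|\leq\sqrt n$,
\[
\Big|\iint G\,dI_z\,dI_{z'}-G(z,z')\Big|\leq2e^{Cn_1}\sum_{|\mathbf p|+|\mathbf q|\geq n_1}\big(C/\sqrt{C_2}\big)^{|\mathbf p|+|\mathbf q|}\leq e^{-n}
\]
when $C_2$ is large. Define
\[
d\alpha_j(x)=e^{-|z_j|^2/2}\sech^2(z_{j,1})\;e^{|x|^2/2}\cosh^2x_1\;dI_{z_j}(x).
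\]
Then $\tilde\Gamma_{jl}=\iint Km\,d\alpha_j\,d\bar\alpha_l$ is within $e^{-n}$ of $\Gamma_{jl}$, so $\|\tilde\Gamma^{-1}\|\leq C$. The measures $\beta_l=\sum_j(\tilde\Gamma^{-1})_{jl}\bar\alpha_j$ complete the construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for unrestricted interaction]
Take $n=\lceil R^2\rceil$ for Gaussian tails and $n=\lfloor c_0L/\log L\rfloor$ for bounded data. In both cases the measures of Lemma~\ref{lem:identity} have norm at most $\zeta^{-1/8}$.

Suppose first that Alice and Bob hold probability measures $\alpha$ and $\beta$ on the points of that lemma. Let $\mu=\mu_0+\zeta^2(\alpha+\beta)$. They run the protocol with three probe grids of spacing $\zeta^5$, offset from one another by $\zeta^5/3$. At least two grids satisfy the hypothesis of Lemma~\ref{lem:probe}, so the median of Bob's three estimates is within $\zeta^5$ of $\theta(\mu)$. By \eqref{eq:smooth} and $\theta(\mu_0)=0$,
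\[
\theta(\mu)-\theta(\mu_0+\zeta^2\alpha)-\theta(\mu_0+\zeta^2\beta)=\zeta^4\iint H\,d\alpha\,d\beta+O(\zeta^6\EE).
\]
Alice sends $\theta(\mu_0+\zeta^2\alpha)$ and the eight numbers $\int A_j\,d\alpha$ to precision $\zeta^5$, using $O(L)$ bits. By \eqref{eq:hessian}, Bob then knows $\iint Km\,d\alpha\,d\beta$ within $O(\zeta)$.

Now let $p=\lfloor\zeta^{-1/8}\rfloor$, and give the players vectors $u,u'\in\{0,\dots,p-1\}^J$. They form $\alpha=\sum u_j\alpha_j$ and $\beta=\sum u_j'\beta_j$, so that $\iint Km\,d\alpha\,d\beta=u\cdot u'$. Each measure is a combination of four probability measures, with coefficients of modulus at most $J\zeta^{-1/4}$. Alice sends her coefficients to precision $\zeta^5$. Sixteen applications of the preceding paragraph give $u\cdot u'$ within $O(J^2\zeta^{1/2})<1/2$, and Bob announces this integer. The whole procedure uses $B'=48B+O(L)$ bits and is correct with probability at least $3/4$.

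Take $u,u'$ uniform, and fix the random coins so that the success probability is still at least $3/4$. If $o$ is the output, then $|\mathbb{E}\,e^{2\pi i(u\cdot u'-o)/p}|\geq1/2$. The transcripts divide the inputs into at most $2^{B'}$ rectangles, on each of which $o$ is constant. The Fourier matrix of $\mathbb{Z}_p^J$ has norm $p^{J/2}$, so each rectangle contributes at most $p^{-J/2}$ to this expectation. Hence $B'\geq\frac J2\log_2p-1$. Since $J\to\infty$, we obtain $B\geq cn^dL$, as claimed.
\end{proof}

\subsection{One round}
In one round, Alice's message has to serve for every extra atom $w\delta_z$ that Bob might hold. That atom moves the poles of $1/D$, and this exposes much more of her data. Let $n=\lfloor c_1R^2L\rfloor$ for a small absolute constant $c_1$, and let $J=n^d$. For $j,l\in\{0,\dots,n-1\}^d$, define the grid points
\[
x^j=\Lambda R\mathbf 1+Rj/n\in Q',\qquad z^l=R\mathbf 1+Rl/n\in Q.
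\]

\begin{lemma}
\label{lem:packing}
There is a family $\mathcal{A}$ of at least $e^{cJL}$ probability measures on $\{x^j\}$ with the following property. For any distinct $\alpha,\alpha'\in\mathcal{A}$, there are $l$ and $w\in(0,w_0)$ such that $|\int\psi_{z^l,w}\,d(\alpha-\alpha')|\geq\zeta$.
\end{lemma}
\begin{proof}
Let $x\in Q'$ and $z\in Q$. By \eqref{eq:expand}, the only singularity of $w\mapsto\psi_{z,w}(x)$ in $|w|<w_0$ is a pole at $w=-b$, where
\[
b=b(x,z)=\frac{D_0(x)}{K(x,z)}=e^{-x\cdot z+(|z|^2-1)/2}\cosh x_1\leq e^{-(\Lambda/2-2d)R^2}.
\]
For large $\Lambda$, all the values $\log b$ lie in an interval $I=[u_0,u_1]$ of length $O(R^2)$ with $u_1\leq\log w_0-4$. Let $r(x,z)$ be the value of $h(x)g(x)/D_0(x)^2$ at $w=-b$. At this value $wK(x,z)=-D_0(x)$. Also $K^++K^-=2D_0(x)$ and $|K(x,\theta e_1)|\leq Ce^{-x_1/2}D_0(x)$. So \eqref{eq:expand} and \eqref{eq:values} show that
\[
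r(x,z)=r_\infty+O(e^{-R/2}+be^{C'R^2}),\qquad r_\infty=\chi_\infty(1-1/\lambda_0)^2>0.
\]
We choose $\Lambda$ and $R_0$ so that $|r/r_\infty-1|\leq1/4$.

Let $\sigma$ be a real measure on $\{x^j\}$ with weights $\sigma_j$ and $\|\sigma\|\leq2$. Suppose that
\begin{equation}
\label{eq:small}
\Big|\int\psi_{z^l,w}\,d\sigma\Big|<\zeta\quad\text{for all $l$ and all $w\in(0,w_0)$.}
\end{equation}
Fix $l$ and put $F(u)=\int\psi_{z^l,-e^u}\,d\sigma$. Consider the rectangle $[u_0-3,u_1+3]\times[-\pi,\pi]$ in $\mathbb{C}$, with the $\frac12$-neighborhood of $I$ removed. On this region $|D(x)|=D_0(x)|1-e^u/b|\geq cD_0(x)$, so $F$ is holomorphic and $|F|\leq\EE$. On the top and bottom sides $-e^u$ is positive, so $|F|<\zeta$ there.

Let $\mathcal{C}$ be the curve at distance $1$ from $I$. Seen from any point of $\mathcal{C}$, the top and bottom sides have harmonic measure at least an absolute constant $c_2>0$. The maximum principle for $\log|F|$ gives $|F|\leq\EE\zeta^{c_2}$ on $\mathcal{C}$. Put $s=2\pi n/R^2\leq2\pi c_1L$, and integrate $F(u)e^{-isu}$ around $\mathcal{C}$. The residue theorem yields
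\begin{equation}
\label{eq:residue}
\Big|\sum_jr(x^j,z^l)\,b(x^j,z^l)^{-is}\,y_j\Big|\leq\EE e^s\zeta^{c_2},\qquad y_j=D_0(x^j)\sigma_j.
\end{equation}

Up to factors of modulus one on its rows and columns, the matrix $U_{lj}=b(x^j,z^l)^{-is}$ equals $(e^{2\pi i\,j\cdot l/n})$. All its singular values are therefore $\sqrt J$. The matrix in \eqref{eq:residue} is $r_\infty(U+W)$ with $|W_{lj}|\leq1/4$. Since $\|W\|_F^2\leq J^2/16$, at most $J/4$ singular values of $W$ exceed $\sqrt J/2$. Hence $\|(U+W)y\|_\infty\geq\|y\|_2/2$ on a complex subspace of dimension at least $3J/4$.

Let $V$ consist of the real $\sigma$ of total mass zero for which $y$ lies in this subspace. Then $\dim V\geq J/2-1$. If $\sigma\in V$ is as in \eqref{eq:small}, then \eqref{eq:residue} gives $\|\sigma\|_2\leq\EE e^s\zeta^{c_2}<\zeta^{c_2/2}$, provided $c_0$ and $c_1$ are small. Take a maximal $\zeta^{c_2/2}$-separated subset of the Euclidean ball of radius $1/J$ in $V$, and add the uniform distribution to each member. The resulting family has the required property. By comparison of volumes, its size is at least $(\zeta^{-c_2/2}/J)^{J/2-1}\geq e^{cJL}$.
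\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for one round]
Give Alice $\alpha\in\mathcal{A}$. Give Bob a query $(l,w,t)$ with $w\in\zeta^2\mathbb{Z}\cap[0,w_0)$ and $t\in\zeta^5\mathbb{Z}\cap[-\frac12,\frac12]$. They use the probe set $P=\{t\}$ and the measure
\[
\mu^\alpha=\mu_{z^l,w}+(1+w)\zeta^2\alpha.
\]
Alice's share is $\zeta^2/(1+\zeta^2)$. So her data depend only on $\alpha$, and Bob's depend only on the query. Call a query valid for $\alpha$ if $|t-\theta(\mu^\alpha)|\geq\zeta^5$. There are $O(J\zeta^{-7})$ queries. By Lemma~\ref{lem:probe} and a union bound, we can fix the coins so that, for at least half of the $\alpha\in\mathcal{A}$, every valid query is answered correctly.

Take two such measures $\alpha\neq\alpha'$, and take $l,w$ from Lemma~\ref{lem:packing}. Rounding $w$ down to its grid changes $\psi_{z^l,w}$ by at most $\zeta^2\EE$. By \eqref{eq:smooth},
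\[
|\theta(\mu^\alpha)-\theta(\mu^{\alpha'})|\geq\zeta^3/2-\zeta^4\EE>3\zeta^5.
\]
So some query is valid for both measures and has opposite answers for them. Alice must therefore send different messages for $\alpha$ and $\alpha'$. It follows that $B\geq cJL\geq cR^{2d}L^{d+1}$, which gives the two remaining entries of Table~\ref{tbl:results}.
\end{proof}

\section{Conclusion}
\label{section:conclusion}
In fixed dimension, distributed spectral clustering needs communication that is only polylogarithmic in the inverse error. We have found the exact order for bounded data and for Gaussian tails, with any number of rounds. The analysis covers one bipartition, although Theorem~\ref{thm:operator} controls every isolated group of leading eigenvectors. The constants grow quickly with $d$, and we have not tested the algorithm empirically. The lower bounds concern the worst admissible data set, so a known parametric model might allow less communication.

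\section*{Appendix}
\subsection*{Proof of Corollary~\ref{cor:gm}}
Up to a constant factor, $Kp$ is the mixture obtained from $p$ by adding $I$ to each covariance matrix. Comparing components gives $p/Kp\leq Ce^{-2a|x|^2}$ for some $a\in(0,1]$. Since $t^y\leq1-y(1-t)$ for $t,y\in[0,1]$,
\[
\mathbb{E}[1/d_i\mid X_i=x]=\int_0^1\big(\mathbb{E}\,t^{K(x,X)}\big)^{N-1}dt\leq\int_0^1\big(1-(1-t)Kp(x)\big)^{N-1}dt\leq\frac1{N\,Kp(x)}.
\]
Thus the expected contribution of the points with $|X_i|>r$, both to the sum in $\BB_1$ and to $T_\mu$ in norm, is at most $C\int_{|x|>r}e^{-a|x|^2}dx$. This tends to zero as $r\to\infty$, uniformly in $N$.

On $\mathcal{B}_r$ the function $Kp$ is bounded below, and $K\mu\to Kp$ uniformly by the law of large numbers in $\HH$. Apply the law of large numbers to the contributions from $\mathcal{B}_r$, in Hilbert--Schmidt norm for the operator, and let $r\to\infty$. We find that, in probability, the sum in $\BB_1$ converges to a finite limit and $\|T_\mu-T_p\|\to0$. The top eigenvalue $1$ of $T_p$ is simple because the kernel is strictly positive. This proves $\BB_1$ and $\BB_2$. It also shows that, up to sign, $g$ converges in $\HH$ to a second unit eigenfunction $g_p$ of $T_p$.

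A mislabeled point has $|g(X_i)|\leq\|\tilde g-g\|\leq\varepsilon_k$. Hence
\[
\rho\leq\mathbb{P}(|g_p(X)|\leq2\varepsilon_k)+o_P(1).
\]
To bound this probability we use Cartan's estimate \cite[Chapter I, Theorem 11]{Levin}. Let $f$ be holomorphic on $|z|\leq2er$ with $f(0)=1$, and let $0<\eta\leq1$. Then on $|z|\leq r$, outside discs whose radii sum to at most $4\eta r$,
\[
\log|f(z)|\geq-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|=2er}|f(z')|.
\]
Fix $x_0$ with $g_p(x_0)\neq0$. Apply the estimate to $g_p/g_p(x_0)$ on each line through $x_0$, with $r\geq1$ and $\eta=e^{-r^2}$. By \eqref{eq:growth} and integration in polar coordinates, $|g_p|>e^{-Cr^4}$ on the ball of radius $r$ about $x_0$, except on a set of volume $O(r^de^{-r^2})$. Since $p$ is bounded and has Gaussian tails, $\mathbb{P}(|g_p(X)|\leq e^{-Cr^4})\leq Ce^{-cr^2}$. Choosing $r$ with $e^{-Cr^4}=2\varepsilon_k$ completes the proof. \qed

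\begin{thebibliography}{99}
\small
\bibitem{Abelson} H. Abelson. Lower bounds on information transfer in distributed computations. {\it J. ACM}, 27, 1980.
\bibitem{BLSWX} M.-F. Balcan, Y. Liang, L. Song, D. Woodruff and B. Xie. Communication efficient distributed kernel principal component analysis. {\it KDD}, 2016.
\bibitem{CSWZ} J. Chen, H. Sun, D. Woodruff and Q. Zhang. Communication-optimal distributed clustering. {\it NIPS}, 2016.
\bibitem{CG} B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. {\it SIAM J. Comput.}, 17, 1988.
\bibitem{FBCM} C. Fowlkes, S. Belongie, F. Chung and J. Malik. Spectral grouping using the Nystr\"om method. {\it IEEE Trans. PAMI}, 26, 2004.
\bibitem{GV} S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.}, 29, 2001.
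\bibitem{GMRSW} P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
\bibitem{HOL} S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. arXiv:2107.09597, 2021.
\bibitem{JKLZ} S. Jiang, R. Krauthgamer, J. Lou and Y. Zhang. Coresets for kernel clustering. arXiv:2110.02898, 2021.
\bibitem{JSMS} B. Jourdan, G. Schwartzman, P. Macgregor and H. Sun. Coreset spectral clustering. arXiv:2503.07227, 2025.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\it Uspekhi Mat. Nauk}, 14, 1959.
\bibitem{Levin} B. Ya. Levin. {\it Distribution of Zeros of Entire Functions}. AMS, 1964.
\bibitem{LL} C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. {\it Ann. Appl. Probab.}, 22, 2012.
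\bibitem{LBB} U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. {\it Ann. Statist.}, 36, 2008.
\bibitem{MWY} Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
\bibitem{QR} T. Qin and K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. {\it NIPS}, 2013.
\bibitem{RBD} L. Rosasco, M. Belkin and E. De Vito. On learning with integral operators. {\it J. Mach. Learn. Res.}, 11, 2010.
\bibitem{ShiMalik} J. Shi and J. Malik. Normalized cuts and image segmentation. {\it IEEE Trans. PAMI}, 22, 2000.
\bibitem{YHJ} D. Yan, L. Huang and M. I. Jordan. Fast approximate spectral clustering. Technical Report UCB/EECS-2009-45, 2009.
\bibitem{Yan2019} D. Yan, Y. Wang, J. Wang, G. Wu and H. Wang. Fast communication-efficient spectral clustering over distributed data. arXiv:1905.01596, 2019.
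\bibitem{YWS} Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis--Kahan theorem for statisticians. {\it Biometrika}, 102, 2015.
\end{thebibliography}
\end{document}
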